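\documentclass[10pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{defin}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}

\title{Convex Hahn Quantum Variational Problems\\ with Infinitely Many Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the extremals of the Hahn quantum variational problem with
Lagrangian $\frac12v^2+V(u)$, where $V\in C^2$ is convex, when the
endpoints lie on the same side of the fixed point but on different
orbits. Suppose that $V$ is superquadratic at $+\infty$ and that
$VV''/(V')^2$ has a limit there. For every $q$ outside a discrete set,
the problem has infinitely many extremals, whatever the boundary
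values. For convex polynomials of degree at least four, and for $e^u$
and $\cosh u$, this holds for every $q$ if the endpoints are an
irrational number of steps apart. For these potentials we also obtain
a counting law with bounded error, excluding finitely many values of
the number of steps modulo one.
\end{abstract}

% ---------------------------------------------------

\section{Introduction}

The Hahn quantum variational calculus, introduced by Malinowska and
Torres \cite{MT}, is built on Hahn's difference operator
$D_{q,\omega}$ and the Jackson--N\"orlund integral \cite{AHA}. It has
been extended to higher-order, free endpoint, and symmetric problems
\cite{BMT1,MM,BMT2}. Its simplest nonlinear problem is
\begin{equation}
\label{vp}
\mathcal{L}[y]=\int_a^b\left[\tfrac12\left(D_{q,\omega}y(t)\right)^2
+V(y(qt+\omega))\right]d_{q,\omega}t,\qquad y(a)=\alpha,\quad y(b)=\beta,
\end{equation}
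with $V$ convex. The case $V(u)=u$ is Example~3.1 of \cite{MT}.

In this work we ask how many extremals, that is, solutions of the
Euler--Lagrange boundary value problem, \eqref{vp} has. In continuous
and in discrete time there is at most one. The same is true here if
$[a,b]$ contains the fixed point $\omega_0$ of $t\mapsto qt+\omega$,
or if $a$ and $b$ lie on one orbit of this map. In the remaining case,
\begin{equation}
\label{nu}
b-\omega_0=q^{\nu}(a-\omega_0),\qquad \nu\in\mathbb{R}\setminus\mathbb{Z},
\end{equation}
and we say that the endpoints are \emph{out of phase}. The integral is
then not monotone, a possibility already noted in \cite{MT,MM}.

We show that uniqueness can then fail for all boundary values at once.
Let $V$ be superquadratic at $+\infty$, and let $VV''/(V')^2$ tend to
a limit $1-1/r$. For a polynomial, $r$ is the degree. We prove that
there are at least
\begin{equation}
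\label{ell}
\ell(R)-O(1),\qquad
\ell(R):=\frac{\log\left(V'(R)^2/V(R)\right)}{\log(1/q)}\longrightarrow\infty,
\end{equation}
extremals with $0\le y(\omega_0)\le R$ in each of three cases: $r=2$;
$r$ is an integer or $\infty$, and $\nu$ is irrational; $q$ avoids a
discrete set that depends only on $r$.

Earlier results on nonlinear Hahn boundary value problems, such as
\cite{STPNS}, give existence and uniqueness by fixed point theorems.
We know of no multiplicity result for convex Hahn problems.
Classically, a superlinear Dirichlet problem has infinitely many
solutions when the nonlinearity has the \emph{opposite} sign, so that
solutions oscillate \cite{Ehrmann}. The mechanism here is different. A
large extremal has a thin boundary layer at $\omega_0$, whose slope
depends periodically on the position of the orbit relative to the
layer. The difficulty is to prove that this dependence is nontrivial.
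A similar question arises in the embedding problem of Karlin and
McGregor \cite{KM}. For integer $r\ge3$ and for $r=\infty$ we settle
it by continuing an unstable manifold into the complex domain. Ushiki
\cite{Ushiki} used such a continuation to exclude saddle connections;
see also \cite[Appendix~A]{DL} for unstable manifolds in attracting
basins.

The paper is organized as follows. Sect.~\ref{sec:prel} reduces the
problem to a scalar equation. The boundary layer is described in
Sect.~\ref{ssec:layer}, and the periods of its slope are studied in
Sect.~\ref{ssec:periods}. The main results are the multiplicity
theorem (Theorem~\ref{thm:inf} in Sect.~\ref{ssec:inf}) and, under
further restrictions, a counting law (Theorem~\ref{thm:count} in
Sect.~\ref{ssec:count}). Examples are given in Sect.~\ref{ssec:ex},
and Sect.~\ref{sec:conc} states what remains open.

% ---------------------------------------------------

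\section{Preliminaries}
\label{sec:prel}

Fix $q\in\,]0,1[$, $\omega>0$, $a<b$, and a convex
$V\in C^2(\mathbb{R})$. Put $\sigma(t)=qt+\omega$ and
$\omega_0=\omega/(1-q)$. The set $[a,b]_{q,\omega}$ consists of
$\omega_0$ and the points $\sigma^n(a)$, $\sigma^n(b)$, $n\ge0$. For
functions on this set,
$$
D_{q,\omega}y(t)=\frac{y(\sigma(t))-y(t)}{\sigma(t)-t}\quad(t\ne\omega_0),
\qquad
\int_{\omega_0}^sf(t)\,d_{q,\omega}t=(s-\sigma(s))\sum_{n\ge0}q^nf(\sigma^n(s)).
$$
One sets $D_{q,\omega}y(\omega_0)=y'(\omega_0)$ and
$\int_a^b=\int_{\omega_0}^b-\int_{\omega_0}^a$.

\begin{defin}
An \emph{extremal} of \eqref{vp} is a function
$y:[a,b]_{q,\omega}\to\mathbb{R}$, with $y$ and $D_{q,\omega}y$
continuous at $\omega_0$, that satisfies the boundary conditions and
the Euler--Lagrange equation of \cite[Theorem~3.2]{MT}:
\begin{equation}
\label{EL}
D_{q,\omega}D_{q,\omega}y(t)=V'(y(qt+\omega)),\qquad t\in[a,b]_{q,\omega}.
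\end{equation}
\end{defin}

Let $s\ne\omega_0$ be an endpoint, and put $\mu_s=(1-q)|s-\omega_0|$,
$y_n=y(\sigma^n(s))$, and
$p_n=\operatorname{sgn}(\omega_0-s)D_{q,\omega}y(\sigma^n(s))$. Along
the orbit of $s$, equation \eqref{EL} is the case $g=V'$, $h=\mu_s$ of
\begin{equation}
\label{sys}
y_{n+1}=y_n+h_np_n,\qquad p_{n+1}=p_n+h_ng(y_{n+1}),\qquad h_n=hq^n.
\end{equation}
This system can be solved in both directions, so its solutions are
defined for all $n\in\mathbb{Z}$. By the \emph{limit} of a solution we
mean the limit of $(y_n,p_n)$ as $n\to+\infty$.

\begin{lem}
\label{lem:sys}
Let $h>0$, and let $g$ be nondecreasing and locally Lipschitz.
\begin{itemize}
\item[(a)] Every $(c,p)\in\mathbb{R}^2$ is the limit of exactly one
solution. If $g\in C^1$, then $(y_n,p_n)_{n\ge0}\in\ell^\infty$ is a
$C^1$ function of $(c,p)$.
\item[(b)] If two solutions have limits $(c,p)$ and $(c,\tilde p)$
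with $p>\tilde p$, then $p_n-\tilde p_n\ge p-\tilde p$ and
$\tilde y_n-y_n\ge h_n(p-\tilde p)$ for all $n\in\mathbb{Z}$.
\item[(c)] If $y_0=\tilde y_0$ and $p_0>\tilde p_0$, then
$y_n-\tilde y_n$ and $p_n-\tilde p_n$ are positive and nondecreasing
for $n\ge1$.
\end{itemize}
\end{lem}

\begin{proof}
(a) This is the usual Picard argument. A solution with limit $(c,p)$
is characterized by
$$
y_n=c-\sum_{j\ge n}h_jp_j,\qquad p_n=p-\sum_{j\ge n}h_jg(y_{j+1}),\qquad n\ge N.
$$
For large $N$ the right-hand sides define a contraction of the unit
ball of $\ell^\infty$ centered at $(c,p)$, locally uniformly in
$(c,p)$. This map is $C^1$ if $g$ is.

(b) For large $n$ we have $p_n>\tilde p_n$, and hence
$y_n<\tilde y_n$. If both inequalities hold at $n+1$, then
\eqref{sys} gives $p_n-\tilde p_n\ge p_{n+1}-\tilde p_{n+1}$ and
$\tilde y_n-y_n\ge h_n(p_n-\tilde p_n)$. Backward induction proves the
claim.

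(c) This follows from \eqref{sys} by forward induction.
\end{proof}

For $g=V'$, the value $y_0$ is thus a $C^1$ function of $(c,p)$ with
$\partial y_0/\partial p\le-h$. Hence, given $c$, there is a unique
$p=S_s(c)$ for which the solution with $h=\mu_s$ and limit $(c,p)$
takes the prescribed value at $s$. The function $S_s$ is $C^1$, and it
is strictly increasing by (c).

\begin{lem}
\label{lem:match}
If the endpoints are out of phase, then $y\mapsto y(\omega_0)$ is a
bijection from the extremals onto the zeros of $S_b-S_a$. Otherwise,
there is at most one extremal.
\end{lem}

\begin{proof}
Under \eqref{nu} the two orbits are disjoint and lie on the same side
of $\omega_0$. An extremal therefore gives two solutions of
\eqref{sys} with a common limit $(c,p)$, and $p=S_a(c)=S_b(c)$.
Conversely, two such solutions define $y$, with $y(\omega_0)=c$. The
difference quotient of $y$ between $\sigma^n(s)$ and $\omega_0$ is a
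weighted mean of the values $D_{q,\omega}y(\sigma^j(s))$, $j\ge n$.
So $D_{q,\omega}y$ exists and is continuous at $\omega_0$. The same
argument, applied to $D_{q,\omega}y$, gives \eqref{EL} at $\omega_0$.

If $a<\omega_0<b$, the matching condition is $S_a(c)+S_b(c)=0$, which
has at most one root. If $\omega_0$ is an endpoint, then $c$ is
prescribed. If $a$ and $b$ lie on one orbit, uniqueness follows from
Lemma~\ref{lem:sys}(c).
\end{proof}

\begin{rem}
\label{rem:saddle}
Under \eqref{nu} every extremal is a saddle point. Indeed, adding
$\xi\ne0$ to its value at the single point $\sigma(s)$ changes
$\mathcal{L}$ by
$$
\pm\left[\tfrac12\left(h_0^{-1}+h_1^{-1}\right)\xi^2
+h_0\left(V(y_1+\xi)-V(y_1)-V'(y_1)\xi\right)\right],
$$
with opposite signs for $s=a$ and $s=b$, and the bracket is positive.
The convexity criterion for minimizers \cite[Theorem~3.5]{MT} must
therefore exclude \eqref{nu}. Its symmetric analogue
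\cite[Theorem~3.10]{BMT2} does assume a common orbit.
\end{rem}

We shall use two classical facts. \emph{Rad\'o's theorem} says that a
continuous function on a disc that is holomorphic off its zero set is
holomorphic \cite[Chap.~12]{Rudin}. By \emph{{\L}ojasiewicz's
stratification theorem}, the common zeros in a compact square of
finitely many real analytic functions on $\mathbb{R}^2$ form a finite
union of connected analytic submanifolds \cite[Sect.~2]{BM}.

% ---------------------------------------------------

\section{Main Results}

From now on we assume that
\begin{equation}
\label{H}
\lim_{u\to+\infty}\frac{V(u)}{u^2}=+\infty,\qquad
\lim_{u\to+\infty}\frac{V(u)V''(u)}{V'(u)^2}=1-\frac1r,\qquad r\in[2,\infty].
\tag{H}
\end{equation}
We call $r$ the \emph{index} of $V$. The second condition is of the
von Mises type familiar from extreme value theory. With
$\delta:=V/V'$, it says that $\delta'\to1/r$. Only the existence of
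the limit is a restriction: $\lim\delta'<0$ contradicts $\delta>0$,
and $\lim\delta'>1/2$ gives $V(u)=O(u^2)$.

Convex polynomials of degree $r\ge4$ and the powers $|u|^r$, $r>2$,
have index $r$. The functions $e^u$, $\cosh u$ and $e^{u^2}$ have
index $\infty$, and $(1+u^2)\log(1+u^2)$ has index $2$.

\subsection{The Boundary Layer at the Fixed Point}
\label{ssec:layer}

Put $G_r(w)=\max(0,1+w/r)^r$ for finite $r$, $G_\infty(w)=e^w$, and
$g_r=G_r'$.

\begin{defin}
A \emph{layer of phase} $\theta\in\mathbb{R}$ is a solution
$(w_n,p_n)$ of \eqref{sys}, with $g=g_r$ and $h=q^\theta$, that has a
limit of the form $(0,p)$ and satisfies $p_n\to0$ as $n\to-\infty$.
\end{defin}

In a layer, $p_n\ge0$ and $w_n$ are nondecreasing. If $w_N\le-r$, then
$p_n$ is constant, hence zero, for $n\le N$. The whole solution is
then constant, which is impossible. Therefore
\begin{equation}
\label{range}
-r<w_n<0,\qquad p_n>0,\qquad n\in\mathbb{Z}.
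\end{equation}

For large $c$ we define a width and a phase by
\begin{equation}
\label{phase}
\tau(c)=\frac{\sqrt{V(c)}}{V'(c)},\qquad
\theta_s(c)=\frac{\log(\mu_s/\tau(c))}{\log q}
=\frac{\log\mu_s}{\log q}-\frac{\ell(c)}2.
\end{equation}
Since $\tau=\delta/\sqrt V$ and $\delta(c)=O(c)$, we have $\tau\to0$,
$\ell\to+\infty$, and $\theta_s\to-\infty$. Under \eqref{nu},
$\theta_b=\theta_a+\nu$.

\begin{lem}
\label{lem:layer}
There is exactly one layer of each phase $\theta$. Its terminal slope
$P(\theta):=\lim_{n\to+\infty}p_n$ is a continuous $1$-periodic
function, which depends only on $q$ and $r$, and
\begin{equation}
\label{asym}
\frac{S_s(c)}{\sqrt{V(c)}}-P(\theta_s(c))\longrightarrow0
\qquad\text{as }c\to+\infty.
\end{equation}
\end{lem}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:sys}(a),(b), and periodicity
from a shift of the index. Fix $u_0\ge\max(\alpha,\beta)$ such that
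$V,V'>0$ on $[u_0,\infty[$.

\emph{Step 1: the rescaled potential.} Write $u=c+\delta(c)w$. Since
$\delta'\to1/r$, we have $u\to\infty$ and
$\delta(u)/\delta(c)\to1+w/r$, uniformly for $w$ in compact subsets of
$]-r,0]$. Integrating $(\log V)'=1/\delta$ and using $V'=V/\delta$, we
get
\begin{equation}
\label{resc}
\frac{V(u)}{V(c)}-G_r(w)\to0,\qquad \frac{V'(u)}{V'(c)}-g_r(w)\to0
\end{equation}
uniformly on such sets. Both quotients are positive and nondecreasing
for $u\ge u_0$, and $G_r,g_r\to0$ as $w\downarrow-r$. Hence
\eqref{resc} is uniform for $u_0\le u\le c$.

\emph{Step 2: an energy bound.} For $c\ge u_0+1$, let $(y_n,p_n)$ be
the solution defining $S_s(c)$, and let $n_0\ge0$ be the last index
with $y_{n_0}\le u_0$. By Lemma~\ref{lem:sys}(c), each $y_n$, $n\ge0$,
is nondecreasing in $c$. So $n_0$ and $y_{n_0}$ are bounded
independently of $c$. For $n\ge n_0$ the slopes $p_n$ are positive and
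increasing, and $y_n$ increases to $c$. In particular, $p_{n_0}=O(c)$.
For these $n$, convexity gives
$$
p_{n+1}^2-p_n^2\le2p_{n+1}h_nV'(y_{n+1})
=\frac2q(y_{n+2}-y_{n+1})V'(y_{n+1})
\le\frac2q\left[V(y_{n+2})-V(y_{n+1})\right].
$$
Summing, we obtain
\begin{equation}
\label{energy}
p_n^2\le\frac2qV(y_{n+1})+O(c^2),\qquad n\ge n_0.
\end{equation}

\emph{Step 3: passage to the limit.} Let $c_j\to\infty$, and let $N_j$
be integers such that $\theta_j:=\theta_s(c_j)+N_j\to\theta$. Then
$N_j\to+\infty$. For $c=c_j$ put
\begin{equation}
\label{blow}
w_n^j=\frac{y_{n+N_j}-c_j}{\delta(c_j)},\qquad
p_n^j=\frac{p_{n+N_j}}{\sqrt{V(c_j)}}.
\end{equation}
These sequences solve \eqref{sys} with $h=q^{\theta_j}$ and
$g(w)=V'(c_j+\delta(c_j)w)/V'(c_j)$. For $n\ge n_0-N_j$, inequality
\eqref{energy} bounds $p_n^j$ uniformly, and summing \eqref{sys} gives
$$
|w_n^j|+\left|p_n^j-S_s(c_j)/\sqrt{V(c_j)}\right|\le Cq^n
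$$
with $C$ independent of $j$ and $n$. Thus every subsequence has a
further subsequence along which $S_s(c_j)/\sqrt{V(c_j)}$ tends to some
$p$, and $(w_n^j,p_n^j)$ converges for each $n$.

By \eqref{resc}, the limiting sequence $(w_n,\bar p_n)$ solves
\eqref{sys} with $g=g_r$ and $h=q^\theta$. Its limit is $(0,p)$. By
\eqref{energy} and \eqref{H},
$0\le\bar p_n\le(2G_r(w_{n+1})/q)^{1/2}$. If the monotone sequence
$\bar p_n$ had a positive limit as $n\to-\infty$, then
$w_n\to-\infty$, contradicting this bound. So we have found a layer.

Such sequences $c_j$ exist for every $\theta$, because $\theta_s$ is
continuous and tends to $-\infty$. This proves existence. By
uniqueness,
\begin{equation}
\label{seq}
S_s(c_j)/\sqrt{V(c_j)}\to P(\theta)\quad\text{whenever }c_j\to\infty
\text{ and }\theta_s(c_j)\to\theta\pmod1.
\end{equation}
Given any $\theta_j\to\theta$, we can therefore choose $c_j\ge j$ with
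$\theta_s(c_j)\equiv\theta_j\pmod1$ and
$|S_s(c_j)/\sqrt{V(c_j)}-P(\theta_j)|<1/j$. Then \eqref{seq} shows
that $P(\theta_j)\to P(\theta)$. Finally, continuity and \eqref{seq}
give \eqref{asym}.
\end{proof}

In the classical calculus, conservation of energy would give
$P\equiv\sqrt2$. We next show that the quantum slope behaves
differently.

\subsection{The Periods of the Terminal Slope}
\label{ssec:periods}

\begin{lem}
\label{lem:two}
If $r=2$, then for every $q$ the only periods of $P$ are the integers.
\end{lem}

\begin{proof}
By \eqref{range}, $z_n=1+w_n/2$ lies in $]0,1[$ and satisfies
$$
z_{n+2}-(1+q)z_{n+1}+qz_n=\tfrac12qh_n^2z_{n+1}.
$$
With $(q;q)_k=\prod_{i=1}^k(1-q^i)$, define
$$
F_0(h)=\sum_{j\ge0}\frac{q^{j^2-j}(h^2/2)^j}{(q;q)_{2j}},\qquad
F_1(h)=\frac h2\sum_{j\ge0}\frac{q^{j^2}(h^2/2)^j}{(q;q)_{2j+1}}.
$$
These are hyperbolic versions of the $q$-cosine and $q$-sine of
\cite{KS}. Comparing coefficients shows that $F_0(h_n)$ and $F_1(h_n)$
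solve the recurrence. The limits $z_n\to1$ and
$2(z_{n+1}-z_n)/h_n\to P(\theta)$ give
$z_n=F_0(h_n)-P(\theta)F_1(h_n)$.

As $z_n$ is bounded and $F_1(h_{-n})\to\infty$, we have
$P(\theta)=\lim_{n\to\infty}F_0(h_{-n})/F_1(h_{-n})$. Substitute
$j=n+i$ in both series and cancel the common factor
$q^{-n^2-n}x^n$, where $x=q^{2\theta}/2$. Dominated convergence yields
$$
P(\theta)^2=\frac2x\left(\frac{\vartheta(x/q)}{\vartheta(x)}\right)^2,
\qquad \vartheta(x)=\sum_{i\in\mathbb{Z}}q^{i^2}x^i.
$$
By Jacobi's triple product, $\vartheta$ vanishes exactly at
$-q^{2k+1}$, $k\in\mathbb{Z}$. So the expression for $P^2$ is
meromorphic in $x\ne0$, with zero set $\{-q^{2k}:k\in\mathbb{Z}\}$. A
period $\nu$ makes this set invariant under multiplication by
$q^{2\nu}$, which forces $\nu\in\mathbb{Z}$.
\end{proof}

For $r>2$ we use a discrete Emden--Fowler substitution. Define
$$
\begin{array}{llllll}
r<\infty:& z_n=1+w_n/r,&\kappa=\frac2{r-2},&\lambda=\frac r{r-2},&d=r-1,&W=X+Y/r;\\[3pt]
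r=\infty:& z_n=e^{w_n},&\kappa=2,&\lambda=1,&d=1,&W=Xe^Y.
\end{array}
$$
Put $Z_n=(X_n,Y_n)=(h_n^\kappa z_n,h_n^\lambda p_n)$. As long as
$z_n>0$, system \eqref{sys} with $g=g_r$ is equivalent, for every $h$,
to
\begin{equation}
\label{T}
Z_{n+1}=T(Z_n),\qquad T(X,Y)=\left(q^\kappa W,\;q^\lambda(Y+W^d)\right).
\end{equation}
For finite $r$ this uses $\lambda=\kappa+1$ and $\kappa d=\kappa+2$.

If $r$ is an integer or $\infty$, then $T$ is entire on
$\mathbb{C}^2$. It is also injective, since $T(X,Y)$ determines in
turn $W$, $Y$, and $X$. We call this the \emph{entire case}. For other
$r$ we regard $T$ as a map of the quadrant $X,Y\ge0$.

The origin is an attracting fixed point: $DT(0)$ is triangular with
diagonal $(q^\kappa,q^\lambda)$, and $T(Z)=DT(0)Z+O(|Z|^{1+\eta})$ for
some $\eta>0$. On its basin $\Omega$ we define the linearizing map
\begin{equation}
\label{Theta}
\Theta(Z_0)=(A,B):=\lim_{n\to\infty}\left(q^{-\kappa n}X_n,\,q^{-\lambda n}Y_n\right),
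\quad\text{so that}\quad\Theta(TZ_0)=(q^\kappa A,q^\lambda B).
\end{equation}
This is the limit of $(z_n,p_n)$ for $h=1$. To see that it exists, let
$\chi=\max(q^\kappa,q^\lambda)$. In a norm adapted to the eigenvectors
of $DT(0)$, we have $|Z_{n+1}|\le\chi(1+C|Z_n|^\eta)|Z_n|$ near $0$.
Hence $Z_n$ decays geometrically, the product
$\prod(1+C|Z_n|^\eta)$ converges, and $Z_n=O(\chi^n)$. Thus $z_n$ is
bounded if $r<\infty$, and $p_n$ is bounded if $r=\infty$. Convergence
now follows from $p_{n+1}=p_n+q^nz_{n+1}^d$ together with
$z_{n+1}=z_n+q^np_n/r$ or $z_{n+1}=z_n\exp(q^np_n)$, respectively.

In the entire case the convergence is locally uniform on the open set
$\Omega\subset\mathbb{C}^2$. So $\Theta$ is holomorphic,
$\Theta(0)=0$, and $D\Theta(0)$ is triangular with unit diagonal.
Therefore $\Theta$ is injective near $0$. By \eqref{Theta} and the
injectivity of $T$, it is injective on $\Omega$. This is the classical
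Fatou--Bieberbach construction.

Inequalities between vectors are understood componentwise.

\begin{lem}
\label{lem:curve}
Let $r>2$. There are a fixed point $Z_*>0$ of $T$, a number
$\Lambda>1$, and a holomorphic map
$\Psi:\{|\zeta|<\varepsilon\}\to\mathbb{C}^2\setminus\{0\}$ with the
following properties.
\begin{itemize}
\item[(a)] $\Psi(0)=Z_*$ and $T(\Psi(\zeta/\Lambda))=\Psi(\zeta)$. For
real $\zeta$, $\Psi(\zeta)>0$ and $\Psi'(\zeta)>0$.
\item[(b)] For $-\varepsilon<\zeta<0$, the orbit of $\Psi(\zeta)$
decreases from $Z_*$ to $0$. It is the layer of a phase
$\theta=\theta(\zeta)$, where $\theta(\zeta/\Lambda)=\theta(\zeta)-1$
and
\begin{equation}
\label{curve}
\Theta(\Psi(\zeta))=\left(q^{\kappa\theta},\,q^{\lambda\theta}P(\theta)\right).
\end{equation}
\item[(c)] $P$ is real analytic, and
$I_r(q):=\int_0^1P(\theta)\cos(2\pi\theta)\,d\theta$ is real analytic
in $q\in\,]0,1[$.
\end{itemize}
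\end{lem}

\begin{proof}
(a) The closed quadrant contains exactly one fixed point $Z_*\ne0$.
For finite $r$ it is given by
$$
X_*=q^\kappa W_*,\qquad Y_*=r(1-q^\kappa)W_*,\qquad
W_*^{r-2}=r(1-q^\kappa)(q^{-\lambda}-1),
$$
and for $r=\infty$ by $Y_*=2\log(1/q)$, $X_*=q(1-q)Y_*$. All entries
of $DT$ are positive in the open quadrant. Moreover,
$DT(Z_*)Z_*\ge Z_*$, with strict inequality in the second component.
By Perron's theorem, $DT(Z_*)$ has a simple dominant eigenvalue
$\Lambda>1$ with an eigenvector $v=(1,v_2)>0$. Here $Z_*$, $\Lambda$
and $v$ are analytic in $q$.

We follow Poincar\'e's construction. In a suitable norm, $T$ has a
Lipschitz constant $M<\Lambda^2$ on a complex neighborhood of $Z_*$.
Consider the holomorphic maps on $|\zeta|<\varepsilon$ with
$|\Psi(\zeta)-Z_*-\zeta v|\le C|\zeta|^2$, and the distance
$\sup|\Psi-\tilde\Psi|/|\zeta|^2$. For $C$ large and then
$\varepsilon$ small, the operator $\Psi\mapsto T\circ\Psi(\cdot/\Lambda)$
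preserves this set and contracts it by the factor $M/\Lambda^2$. After
shrinking $\varepsilon$, its fixed point satisfies (a). The
construction is uniform for complex $q$ near a given value, so $\Psi$
is jointly analytic in $(q,\zeta)$.

(b) Let $Z_0=\Psi(\zeta)$ and $Z_{-n}=\Psi(\zeta/\Lambda^n)$. We have
$Z_0<Z_{-1}<Z_*$, and $T$ preserves order. So the orbit decreases to a
fixed point, which must be $0$. In \eqref{Theta}, $A>0$ because $z_n$
is positive and increasing. Define $\theta$ by $q^{\kappa\theta}=A$.
For $h=q^\theta$, the orbit gives a solution of \eqref{sys} with
$(z_n,p_n)\to(1,q^{-\lambda\theta}B)$ as $n\to+\infty$, and
$p_n=h_n^{-\lambda}Y_n\to0$ as $n\to-\infty$. It is therefore the
layer of phase $\theta$, which proves \eqref{curve}. The relation for
$\theta(\zeta/\Lambda)$ follows from \eqref{Theta}.

(c) Take $h=1$. Near a given real pair $(q,\zeta)$ with $\zeta<0$,
each $(w_n,p_n)$ is holomorphic in $(q,\zeta)$. The function $g_r$ is
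holomorphic near $\lim w_n>-r$. Choose a large $N$ and then a small
complex neighborhood of $(q,\zeta)$. By induction, $(w_n,p_n)$ stays
close to the given limit for $n\ge N$, with increments $O(|q|^n)$. So
the convergence is uniform, and $A$, $B$, $\theta$ are jointly
analytic.

Differentiating \eqref{sys} and using $\Psi'>0$, we see that
$\partial_\zeta w_n$ is positive and increasing for $n\ge0$. Hence
$\partial_\zeta A>0$, and $\zeta\mapsto\theta$ is an analytic
diffeomorphism onto a half-line. Thus $P=BA^{-\lambda/\kappa}$ is
analytic in $\theta$. Finally, for a fixed small $\zeta_0<0$ we have,
locally in $q$,
$$
I_r(q)=\int_{\zeta_0/\Lambda}^{\zeta_0}BA^{-\lambda/\kappa}
\cos(2\pi\theta)\,\partial_\zeta\theta\,d\zeta,
$$
and this expression is analytic in $q$.
\end{proof}

\begin{lem}
\label{lem:rado}
If $r\in\{3,4,\ldots\}\cup\{\infty\}$, then for every $q$ the function
$P$ is nonconstant.
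\end{lem}

\begin{proof}
Suppose, by contradiction, that $P\equiv P_0$. Let $U$ be the
connected component of the open set
$\{|\zeta|<\varepsilon:\Psi(\zeta)\in\Omega\}$ that contains
$]-\varepsilon,0[$, and write $\Theta\circ\Psi=(A,B)$ on $U$. By
\eqref{curve} and the identity theorem,
\begin{equation}
\label{alg}
B^2=P_0^2A^k\quad\text{on }U,
\end{equation}
where $k=2\lambda/\kappa$ equals $r$ if $r<\infty$, and $1$ otherwise.
The function $A$ has no zero in $U$. Indeed, at a zero we would have
$B=0$ too, and hence $\Psi(\zeta)=0$ by the injectivity of $\Theta$.

Let $\zeta_0$ be a boundary point of $U$ inside the disc. We claim
that $|A(\zeta)|\to\infty$ as $\zeta\to\zeta_0$ in $U$. Otherwise, by
\eqref{alg}, both $A$ and $B$ are bounded along a sequence
$\zeta_j\to\zeta_0$. Let $\mathcal{B}\subset\Omega$ be a closed ball
centered at $0$. Since $\Theta(\mathcal{B})$ is a neighborhood of $0$,
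\eqref{Theta} gives an $n$ such that
$\Theta(T^n\Psi(\zeta_j))\in\Theta(\mathcal{B})$ for all $j$. By
injectivity, $T^n\Psi(\zeta_j)\in\mathcal{B}$, and so
$T^n\Psi(\zeta_0)\in\mathcal{B}$. Then $\Psi(\zeta_0)\in\Omega$ and
$\zeta_0\in U$, which is absurd.

Consequently $1/A$, extended by zero outside $U$, is continuous on the
disc. By Rad\'o's theorem it is holomorphic. For
$0\le\zeta<\varepsilon$, however, we have $\Psi(\zeta)\ge Z_*$, and
hence $T^n\Psi(\zeta)\ge Z_*$ for all $n\ge0$. So the extension
vanishes on $[0,\varepsilon[$, and therefore identically. This is a
contradiction.
\end{proof}

\begin{lem}
\label{lem:small}
Let $2<r\le\infty$ and $E_r:=\{q\in\,]0,1[\,:I_r(q)=0\}$. Then $E_r$
is finite or is a sequence tending to $1$. For $q\notin E_r$, the only
periods of $P$ are the integers.
\end{lem}

\begin{proof}
A period $\nu\notin\mathbb{Z}$ forces
$\int_0^1P(\theta)e^{2\pi i\theta}d\theta=0$, and hence $I_r(q)=0$. By
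Lemma~\ref{lem:curve}(c), it remains to show that $I_r(q)<0$ for all
small $q$.

Let $q\le1/2$, $L=\log(1/q)$, $0\le\theta\le1$, and
$x=q^{\theta-1/2}$. Then $h_{-1}=x/\sqrt q$, $h_0=x\sqrt q$, and
$q\le x^2\le1/q$. On $]-r,0]$ we have $1+w\le g_r(w)\le1$. In the
layer of phase $\theta$, $|w_0|\le2h_0P$, so that
$$
P\ge p_0\ge h_{-1}g_r(w_0)\ge h_{-1}(1-2h_0P),
\qquad\text{that is,}\qquad \sqrt q\,P\ge\frac{x}{1+2x^2}.
$$
Next, $h_np_n=w_{n+1}-w_n\le K$, where $K=r$ for finite $r$, by
\eqref{range}, and $K=Y_*=2L$ for $r=\infty$, by
Lemma~\ref{lem:curve}(b). Hence $P\le p_n+2h_n\le K/h_n+2h_n$. We use
this for $n=-1$ and $n=0$. Since $\min(x,1/x)=e^{-L|\theta-1/2|}$, the
bounds combine to
$$
\tfrac13e^{-L|\theta-1/2|}\le\sqrt q\,P(\theta)\le(K+2)e^{-L|\theta-1/2|}.
$$
As $\cos(2\pi\theta)\le2\pi^2(\theta-\frac12)^2-1$, we conclude that
$$
\sqrt q\,I_r(q)\le\frac{8\pi^2(K+2)}{L^3}-\frac{2(1-\sqrt q)}{3L}.
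$$
This is negative for large $L$.
\end{proof}

\subsection{The Multiplicity Theorem}
\label{ssec:inf}

\begin{thm}[Infinitely many extremals]
\label{thm:inf}
Let $V\in C^2(\mathbb{R})$ be convex and satisfy \eqref{H}, and let
the endpoints satisfy \eqref{nu}. Assume one of the following:
\begin{itemize}
\item[(i)] $r=2$;
\item[(ii)] $r\in\{3,4,\ldots\}\cup\{\infty\}$ and $\nu$ is irrational;
\item[(iii)] $2<r\le\infty$ and $q$ lies outside the discrete set
$E_r$ of Lemma~\ref{lem:small}.
\end{itemize}
Then, for all $\alpha,\beta\in\mathbb{R}$, problem \eqref{vp} has
infinitely many extremals. As $R\to\infty$, at least $\ell(R)-O(1)$ of
them satisfy $0\le y(\omega_0)\le R$, where $\ell$ is given by
\eqref{ell}.
\end{thm}

\begin{proof}
The number $\nu$ is not a period of $P$. In cases (i) and (iii) this
is Lemma~\ref{lem:two} or Lemma~\ref{lem:small}. In case (ii) it
follows from Lemma~\ref{lem:rado}, because a continuous function with
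periods $1$ and $\nu\notin\mathbb{Q}$ is constant. Thus
$$
F(\theta):=P(\theta+\nu)-P(\theta)
$$
is not identically zero. Its mean is zero, so
$F(\theta_+)>0>F(\theta_-)$ for some $\theta_\pm$. By \eqref{asym},
$$
S_b(c)-S_a(c)=\sqrt{V(c)}\left[F(\theta_a(c))+o(1)\right].
$$
Hence there is $c_1>0$ such that $S_b(c)-S_a(c)$ has the sign $\pm$
whenever $c\ge c_1$ and $\theta_a(c)\in\theta_\pm+\mathbb{Z}$.

By \eqref{phase}, $\theta_a(c_1)-\theta_a(R)=\ell(R)/2+O(1)$. On
$[c_1,R]$ the continuous function $\theta_a$ therefore passes through
at least $\ell(R)-O(1)$ of these levels below $\theta_a(c_1)$. At the
successive first passages, the sign of $S_b-S_a$ alternates. There is
a zero between any two consecutive passages, and Lemma~\ref{lem:match}
completes the proof.
\end{proof}

\subsection{The Counting Law}
\label{ssec:count}

Apart from finitely many values of $\nu$ modulo $1$, the lower bound
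in cases (ii) and (iii) is exact up to an integer factor.

\begin{thm}[Number of large extremals]
\label{thm:count}
Let $r\in\{3,4,\ldots\}\cup\{\infty\}$, or let $r>2$ and
$q\notin E_r$. There is a finite set
$\Sigma\subset\mathbb{R}/\mathbb{Z}$, depending only on $q$ and $r$,
and for each $\nu$ whose class is not in $\Sigma$ an integer
$m=m(q,r,\nu)\ge1$, with the following property. If
$V\in C^2(\mathbb{R})$ is convex and \eqref{H} and \eqref{nu} hold,
then for all $\alpha,\beta$ there is $R_0$ such that
$$
\#\{\text{extremals of \eqref{vp} with }R_0\le y(\omega_0)\le R\}
=m\,\ell(R)+O(1)\qquad\text{as }R\to\infty.
$$
\end{thm}

\begin{proof}
\emph{Step 1: simple zeros.} The function $P$ is analytic and
nonconstant by Lemmas~\ref{lem:curve}--\ref{lem:small}. The set
$$
\{(\theta,\nu)\in[0,1]^2:\ P(\theta+\nu)=P(\theta),\ P'(\theta+\nu)=P'(\theta)\}
$$
is a finite union of connected analytic submanifolds. Differentiating
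the first equation along one of them, and using the second, gives
$P'(\theta+\nu)\,d\nu=0$. Wherever $d\nu\ne0$ we thus have
$P'(\theta)=P'(\theta+\nu)=0$, which happens at only finitely many
points. Since $d\nu\ne0$ is an open condition, $\nu$ is constant on
each submanifold. Let $\Sigma$ be the set of these constants modulo
$1$. For $\nu$ outside $\Sigma$, the function $F$ has only simple
zeros and mean zero. So it has an even number $2m\ge2$ of zeros per
period.

\emph{Step 2: convergence of derivatives.} Since $r>2$,
$$
\delta(c)\,\theta_s'(c)=\frac1{\log q}\left(\frac{VV''}{(V')^2}(c)-\frac12\right)
\longrightarrow\frac{1/2-1/r}{\log q}\ne0.
$$
For large $c$ we may therefore write
$S_s(c)/\sqrt{V(c)}=\Phi_s(\theta_s(c))$, and
\begin{equation}
\label{der}
\Phi_s'(\theta_s(c))=\frac{\tau(c)S_s'(c)-\frac12\Phi_s(\theta_s(c))}{\delta(c)\,\theta_s'(c)}.
\end{equation}
We claim that, for $c_j$ as in \eqref{blow}, the numbers
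$\tau(c_j)S_s'(c_j)$ have a limit that depends only on $\theta$.

Let a dot denote differentiation with respect to $c$ of the solution
defining $S_s(c)$. Then $(\dot y_n,\dot p_n)$ solves the linearized
system, $\dot y_0=0$, and $(\dot y_n,\dot p_n)\to(1,S_s'(c))$. Since
$V''\ge0$, this forces $\dot p_0>0$, and $\dot y_n,\dot p_n>0$ for
$n\ge1$. Put $h_n^j=q^{\theta_j+n}$. The positive ratios
$\rho_n^j=\tau(c_j)\dot p_{n+N_j}/\dot y_{n+N_j}$ tend to
$\tau(c_j)S_s'(c_j)$ as $n\to\infty$, and
$$
\rho_{n+1}^j=\frac{\rho_n^j}{1+h_n^j\rho_n^j}+h_n^j\,\tau(c_j)^2V''(y_{n+1+N_j}).
$$
By \eqref{H} and \eqref{resc},
$\tau(c)^2V''(c+\delta(c)w)\to(1-1/r)g_r(w)^2/G_r(w)=g_r'(w)$,
uniformly on compact subsets of $]-r,0]$. The fraction in the
recurrence is at most $\min(\rho_n^j,1/h_n^j)$. In view of
\eqref{range}, each $\rho_n^j$ is therefore bounded as $j\to\infty$.
For $n\ge0$ the bound is uniform, and
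$\rho_{n+1}^j-\rho_n^j=O(q^n)$. Thus $\tau(c_j)S_s'(c_j)$ is bounded,
and each of its limit points equals $\lim_{n\to\infty}\rho_n$ for a
nonnegative solution of
$$
\rho_{n+1}=\frac{\rho_n}{1+h_n\rho_n}+h_ng_r'(w_{n+1}),\qquad n\in\mathbb{Z},
$$
where $(w_n)$ is the layer of phase $\theta$.

There is only one such solution. Indeed, the map
$\rho\mapsto\rho/(1+h_n\rho)$ is $1$-Lipschitz from $[0,\infty[$ into
$[0,1/h_n]$. So two solutions differ by at most $1/h_N$ at every index
$n>N$, and $1/h_N\to0$ as $N\to-\infty$. This proves the claim.

By the claim and \eqref{der}, $\Phi_s'(\theta_j-N_j)$ has a limit
depending only on $\theta$ whenever $\theta_j\to\theta$ and the
integers $N_j$ tend to infinity. This means that $\Phi_s'(\cdot-N)$
converges locally uniformly. As $\Phi_s(\cdot-N)\to P$, the limit is
$P'$.

\emph{Step 3: counting.} The functions
$\Phi_b(\cdot+\nu-N)-\Phi_a(\cdot-N)$ converge to $F$ in $C^1$ on
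compact intervals. Choose $\theta_0$ with $F(\theta_0)\ne0$. For large
$N$ they have exactly $2m$ zeros in $[\theta_0,\theta_0+1]$, and none
at its ends. For $R_0$ large, $\theta_a$ maps $[R_0,R]$ bijectively
onto an interval of length $\ell(R)/2+O(1)$. The result follows from
Lemma~\ref{lem:match}.
\end{proof}

\subsection{Illustrative Examples}
\label{ssec:ex}

\begin{ex}
Let $q=1/2$ and $\omega=3/2$, and consider
$$
\mathcal{L}[y]=\int_0^1\left[\tfrac12\left(D_{q,\omega}y(t)\right)^2
+y(qt+\omega)^4\right]d_{q,\omega}t,\qquad y(0)=y(1)=0.
$$
The Lagrangian is strictly convex, and the only classical extremal is
$y\equiv0$. Here $\omega_0=3$ and $\nu=\log_2(3/2)$ is irrational. By
Theorem~\ref{thm:inf}, there are at least $2\log_2R-O(1)$ extremals
with $0\le y(\omega_0)\le R$. If $u^4$ is replaced by $e^u$, there are
at least $R/\log2-O(1)$.

These extremals are restrictions of entire solutions of \eqref{EL}.
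Indeed, for entire $V$ the contraction in Lemma~\ref{lem:sys}(a)
applies with the complex step $h=(1-q)(\omega_0-t)$ and the limit
$(y(\omega_0),D_{q,\omega}y(\omega_0))$, locally uniformly in
$t\in\mathbb{C}$. The value $y_0$ is then the required extension.
\end{ex}

\begin{ex}
Superquadratic growth cannot be weakened to quadratic growth. Let
$V(u)=\eta^2u^2/4$ with $\eta>0$. The solution of \eqref{sys} with
limit $(c,p)$ is $y_n=cF_0(\eta h_n)-2pF_1(\eta h_n)/\eta$. Under
\eqref{nu} there is exactly one extremal unless
$$
\eta^{-1}\left[F_0(\eta\mu_a)F_1(\eta\mu_b)-F_0(\eta\mu_b)F_1(\eta\mu_a)\right]=0.
$$
The left-hand side is entire in $\eta$, and at $\eta=0$ it equals
$(\mu_b-\mu_a)/(2-2q)\ne0$. So the exceptional values of $\eta$ form a
discrete set.

A logarithmic factor changes the answer. Let
$V(u)=(1+u^2)\log(1+u^2)$. By Theorem~\ref{thm:inf}(i) and
Lemma~\ref{lem:match}, for all $q$, $\omega$, $\alpha$ and $\beta$
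there are infinitely many extremals if the endpoints are out of phase,
and at most one if they are not.
\end{ex}

% ---------------------------------------------------

\section{Conclusion}
\label{sec:conc}

When the endpoints are out of phase, their two orbits sample the
boundary layer of a large extremal differently. Under the hypotheses
of Theorem~\ref{thm:inf}, the two terminal slopes overtake each other
infinitely often, and every crossing is an extremal. All these
extremals are saddle points (Remark~\ref{rem:saddle}).

For $r>2$, we have not proved that $1$ is the least period of $P$ for
every $q$. This would give the conclusion of Theorem~\ref{thm:inf}
under \eqref{H} and \eqref{nu} alone. The undecided cases all have $q$
in the discrete set $E_r$, and for integer or infinite index they also
have $\nu$ rational. We do not know whether any of the sets $E_r$ is
nonempty, nor whether the integer $m$ in Theorem~\ref{thm:count} is
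always $1$.

% ---------------------------------------------------

\end{document}
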